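# Reinforcement Learning from Reachability Specifications: A Short Proof of PAC Guarantees with Expected Conditional Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability specifications admit no Probably Approximately Correct (PAC) learning algorithm in general. Svoboda, Bansal, and Chatterjee (2024) showed that they become efficiently learnable when policies must respect a budget on their *expected conditional distance (ECD)*. We give a short, self-contained proof of this theorem. The learner is a single loop that plans with lower bounds on the transition probabilities and stops once its plan loses little probability mass. With high probability, the returned policy is near-optimal and does not exceed the budget. The algorithm runs in polynomial time. For $n$ states, its worst-case sample bound improves the original expected bound by a factor of $n^3$ and a logarithm.

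## 1. Introduction

In reinforcement learning (RL) from a reachability specification, an agent interacts with an unknown Markov decision process (MDP) and seeks a policy that is likely to visit a target set. Arbitrarily rare transitions can decide which policy is best, so no number of samples suffices for all environments (Yang et al., 2021; Alur et al., 2022).

Svoboda et al. (2024) overcome this obstacle by letting the user bound the ECD of a policy. This is the expected time to reach the target, with unsuccessful runs counted as zero. Their main result (Theorem 5.4 and Corollary 5.5 there) is a polynomial-time learner that, with probability at least $1-p$, returns a policy that has ECD at most $\ell$ and is $\varepsilon$-optimal among all such policies. For $n$ states and action set $A$, its expected sample complexity is

$$\mathcal O\left(n^6|A|\ell^3\varepsilon^{-6}\log\frac{n^2|A|}{p}\log\frac{n|A|\ell}{\varepsilon p}\right).$$

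Their proof navigates to each sufficiently reachable state, estimates the transitions there, and bounds the contribution of the other states. It then plans by a discretized dynamic program over concave value functions, and transfers policies between the true and estimated models.

We prove the same guarantee, for a simpler learner, with

$$\mathcal O\left(n^3|A|\ell^3\varepsilon^{-6}\log\frac{2n^2|A|}{p}\right)$$

samples in the worst case (Theorem 4.3). The proof rests on two observations.

1. Lowering transition probabilities can only lower the probability of failure and the ECD. If runs have at most $h$ steps and mass $\eta$ goes missing, then these quantities drop by at most $\eta$ and $\eta h$.
2. Discarding the slowest successful runs of a policy, of total mass $\eta$, produces a deadline $h$ and frees at least $\eta h$ of the budget.

The budget freed in the second observation pays for the error in the first. As a result, we need no separate exploration policies, no step-by-step simulation lemma, and no discretization. We use two external results: Hoeffding's inequality and, only for the running time, polynomial-time linear programming.

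**Outline.** Section 2 fixes the model. Section 3 recalls ECD and proves the second observation. Section 4 proves the first and derives the theorem.

### 1.1. Related Work

The closest work is Svoboda et al. (2024), to whom the problem, the theorem, and the use of a horizon of order $\ell/\varepsilon$ are due. Asadi et al. (2026) extend ECD-based learning to turn-based stochastic games, using a finite-horizon reduction and best-arm identification. They assume a bound on a variant of ECD for the game and do not require the output to meet a budget, so their guarantee differs from the one proved here.

Once the horizon is truncated, the budget is a cost constraint, and one could invoke a learner for constrained MDPs (Efroni et al., 2020; Kalagarla et al., 2021; Liu et al., 2025). This moves the work into the analysis of that learner, which involves optimization over confidence sets of models or primal-dual iterations. We prove the learning guarantee directly.

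Most of our tools are known.

- The lower estimates, with the missing mass treated optimistically, are those of Ashok et al. (2019, Section 3.2). Rosenberg et al. (2020) use a similar model for stochastic shortest paths.
- The argument that an optimistic policy either is good or explores comes from R-max (Brafman & Tennenholtz, 2002), which builds on Kearns & Singh (2002).
- The linear program is the classical one for occupation measures (Altman, 1999).
- Tightening a constraint to obtain exact feasibility is standard; see, e.g., Liu et al. (2025).

Our contribution is to tie the tightening to a deadline that the planner chooses (Lemma 3.3). This lets the tools above give the full theorem in their most elementary form.

## 2. Preliminaries

### 2.1. Reachability in Markov Decision Processes

**MDPs.** We write $\mathcal M=(S,A,s_0,P)$ for an MDP with $n=|S|$ states, a finite action set $A$, initial state $s_0$, and transition probabilities $P(s,a,s')$. The target set is $T\subseteq S$. We assume $s_0\notin T$, since otherwise there is nothing to learn.

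**Policies.** A policy chooses, possibly at random and depending on the whole history, either an action in $A$ or the symbol $\bot$. Choosing $\bot$ means *giving up*: the run ends without success. This option is part of the setting of Svoboda et al. (2024, Section 5.2 and Appendix C). Without it, there may be no policy that meets the budget.

**Reachability.** We stop a run when it enters $T$. Let $\tau\ge1$ be the number of steps until this happens, with $\tau=\infty$ if it never does. The value of a policy $\pi$ is $J(\pi)=\Pr^\pi[\tau<\infty]$.

### 2.2. Reinforcement Learning

**Simulator.** The learner knows $S$, $A$, $s_0$, and $T$, but not $P$. It may reset a simulator to $s_0$, or play an action in the current state and observe the successor. We count both kinds of call as samples. In running times, a simulator call or a random choice of action counts as one operation.

## 3. Expected Conditional Distance

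We first recall two definitions from Svoboda et al. (2024).

**Definition 3.1 (ECD).** The expected conditional distance of a policy $\pi$ is

$$\mathsf{ECD}(\pi)=\sum_{t\ge1}t\cdot{\Pr}^\pi[\tau=t].$$

For $\ell>0$, the set $\Pi^\varepsilon_{\mathsf{opt}}(\mathcal M,T,\ell)$ consists of the policies $\pi$ such that $\mathsf{ECD}(\pi)\le\ell$ and $J(\pi)\ge J(\sigma)-\varepsilon$ for every policy $\sigma$ with $\mathsf{ECD}(\sigma)\le\ell$.

**Definition 3.2 (Efficient PAC-MDP with ECD).** Consider a learner that outputs a policy after each simulator call. It is *efficient PAC-MDP with ECD* if, on every instance and with probability at least $1-p$, the number of its outputs outside $\Pi^\varepsilon_{\mathsf{opt}}(\mathcal M,T,\ell)$ is at most a fixed polynomial in $n,|A|,|T|,1/p,1/\varepsilon$, and $\ell$.

**Deadlines.** For an integer $h\ge0$, a policy has *deadline* $h$ if it gives up whenever $h$ steps have passed without reaching $T$.

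**Key intuition.** Under deadline $h$, misjudging runs of total probability $\eta$ can cost $\eta h$ in ECD. The next lemma shows that every policy can set this amount aside, for a suitable $h$, while losing only $\eta$ in value.

**Lemma 3.3 (Deadline).** *Let $\eta>0$ and let $\sigma$ be a policy with $\mathsf{ECD}(\sigma)\le\ell$. There are an integer $h\ge0$ and a policy $\sigma'$ with deadline $h$ such that*

$$J(\sigma')\ge J(\sigma)-\eta\qquad\text{and}\qquad \mathsf{ECD}(\sigma')+\eta h\le\ell .$$

*Proof.* If $J(\sigma)<\eta$, take $h=0$ and give up at once. Otherwise, let $h\ge1$ be the largest integer with $\Pr^\sigma[h\le\tau<\infty]\ge\eta$. It exists because these probabilities start at $J(\sigma)$ and tend to $0$. By maximality, some $q\in(0,1]$ satisfies

$${\Pr}^\sigma[h<\tau<\infty]+q\,{\Pr}^\sigma[\tau=h]=\eta .$$

Let $\sigma'$ follow $\sigma$, except that it gives up with probability $q$ after $h-1$ steps, and surely after $h$ steps. The probability of $\tau=t$ is unchanged for $t<h$, multiplied by $1-q$ for $t=h$, and zero for finite $t>h$. We have removed success probability exactly $\eta$, all of it at times at least $h$. So the value drops by $\eta$ and the ECD drops by at least $\eta h$. □

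## 4. Algorithm for PAC-MDP with ECD

Section 4.1 compares the MDP with a model that underestimates its transitions. Section 4.2 shows how to plan in such a model, and Section 4.3 gives the learner and the theorem.

### 4.1. Approximating an MDP from Below

A *partial model* is a function $Q:S\times A\times S\to[0,1]$ with $\sum_{s'}Q(s,a,s')\le1$ for each pair $(s,a)$. In $Q$, playing $a$ in $s$ leads to $s'$ with probability $Q(s,a,s')$. With the remaining probability, the run ends and is *lost*.

Under a policy $\pi$ with a deadline, each run ends in exactly one of three ways: it reaches $T$, gives up, or is lost. We write

$$\mathsf{Fail}_Q(\pi)={\Pr}^\pi_Q[\text{give up}],\qquad \mathsf{Lost}_Q(\pi)={\Pr}^\pi_Q[\text{lost}],\qquad \mathsf{ECD}_Q(\pi)=\sum_{t\ge1} t\cdot{\Pr}^\pi_Q[\tau=t].$$

Lost runs do not count as failures. In the true model nothing is lost, so $\mathsf{Fail}_P(\pi)=1-J(\pi)$ and $\mathsf{ECD}_P(\pi)=\mathsf{ECD}(\pi)$.

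**Lemma 4.1 (Comparison).** *Let $Q\le P$ entrywise, and let $\pi$ have deadline $h$. Then:*

*(a) $0\le \mathsf{Fail}_P(\pi)-\mathsf{Fail}_Q(\pi)\le\mathsf{Lost}_Q(\pi)$.*

*(b) $0\le \mathsf{ECD}_P(\pi)-\mathsf{ECD}_Q(\pi)\le h\cdot\mathsf{Lost}_Q(\pi)$.*

*(c) For every $U\subseteq S\times A$, the policy $\pi$ is at least as likely to play a pair from $U$ in $P$ as in $Q$.*

*Proof.* The probability of a finite sequence $\zeta$ of states and actions is a product of action probabilities and transition probabilities. Hence $d(\zeta)=\Pr^\pi_P[\zeta]-\Pr^\pi_Q[\zeta]\ge0$.

The runs that reach $T$ or give up have total probability $1$ in $P$ and $1-\mathsf{Lost}_Q(\pi)$ in $Q$. So $d$ sums to $\mathsf{Lost}_Q(\pi)$ over these runs. The differences in (a) and (b) are this same sum with weights in $[0,1]$ and $[0,h]$, respectively.

For (c), sum $d$ over the sequences that end with their first pair from $U$. □

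### 4.2. Planning with ECD

Given a partial model $Q$ and $\eta>0$, let $\mathrm{Plan}(Q)$ be the following problem over integers $h\ge0$ and policies $\pi$ with deadline $h$:

$$\text{minimize }\ \mathsf{Fail}_Q(\pi)\qquad\text{subject to}\qquad \mathsf{ECD}_Q(\pi)+\eta h\le\ell. \tag{1}$$

The constraint forces $h\le\ell/\eta$, and $h=0$ is always feasible.

**Lemma 4.2 (Planning).** *An optimal solution of $\mathrm{Plan}(Q)$ exists. It can be found by solving, for each integer $0\le h\le\ell/\eta$, one linear program with $\mathcal O(n|A|(h+1))$ variables and constraints.*

*Proof.* Fix $h$. Take variables $y_t(s,a)\ge0$ for $0\le t\le h$, $s\notin T$, and $a\in A\cup\{\bot\}$. For $s'\in S$, abbreviate

$$z_0(s')=\mathbf 1[s'=s_0],\qquad z_{t+1}(s')=\sum_{s\notin T,\ a\in A}y_t(s,a)\,Q(s,a,s').$$

For $s\notin T$, impose $\sum_{a\in A\cup\{\bot\}}y_t(s,a)=z_t(s)$ for all $t\le h$, and $y_h(s,a)=0$ for all $a\in A$.

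Every policy with deadline $h$ gives a solution: let $y_t(s,a)$ be its probability in $Q$ of being in $s$ after $t$ steps and choosing $a$. Conversely, given a solution, consider the policy that chooses $a$ in $s$ at time $t$ with probability $y_t(s,a)/z_t(s)$, and gives up if $z_t(s)=0$. It has deadline $h$, and by induction on $t$ it realizes the probabilities $y$. In both directions,

$$\mathsf{Fail}_Q=\sum_{t\le h}\sum_{s\notin T}y_t(s,\bot),\qquad \mathsf{ECD}_Q=\sum_{t\le h}\sum_{s\in T}t\,z_t(s).$$

So for fixed $h$, problem (1) is a linear program with a bounded feasible region. Take the best optimum among the feasible values of $h$. □

### 4.3. Final Algorithm

**Algorithm Description.** Since $\tau\ge1$, every policy satisfies $J(\sigma)\le\mathsf{ECD}(\sigma)$. If $\ell\le\varepsilon$, giving up at once is therefore a correct answer, and the learner returns it without sampling. For $\ell>\varepsilon$, set

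$$\eta=\frac\varepsilon2,\qquad \beta=\frac{\eta^2}{2n\ell},\qquad m=\left\lceil\frac1{\beta^2}\ln\frac{2n^2|A|}{p}\right\rceil,\qquad B=n|A|m,\qquad K=\left\lceil\frac{8B}{\eta}\right\rceil .$$

The learner *records* the first $m$ successors it observes for each pair $(s,a)$ and ignores later ones. Thus it records at most $B$ observations in total. Let $c(s,a,s')$ be the number of times $s'$ has been recorded for $(s,a)$ so far.

> **Algorithm 1.** Repeat the following round $K$ times.
>
> 1. Set $Q(s,a,s')=\max\{0,\ c(s,a,s')/m-\beta\}$ for all $s,a,s'$.
> 2. Compute an optimal solution $(h,\pi)$ of $\mathrm{Plan}(Q)$.
> 3. If $\mathsf{Lost}_Q(\pi)\le\eta$, return $\pi$.
> 4. Otherwise, reset the simulator, run $\pi$ once, and update $c$.
>
> If no round returns, *time out* and return the policy that gives up at once.

Each $Q$ is a partial model, because $\sum_{s'}c(s,a,s')\le m$.

**Theorem 4.3.** *For every MDP $\mathcal M$, target set $T$, budget $\ell>0$, and $\varepsilon,p\in(0,1)$, the learner returns a policy in $\Pi^\varepsilon_{\mathsf{opt}}(\mathcal M,T,\ell)$ with probability at least $1-p$. It always makes*

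$$\mathcal O\left(n^3|A|\ell^3\varepsilon^{-6}\log\frac{2n^2|A|}{p}\right)$$

*simulator calls. For rational parameters, its running time is polynomial in $n,|A|,\ell,1/\varepsilon,\log(1/p)$, and the encoding length of the parameters.*

*Proof.* We may assume $\ell>\varepsilon$, so that $\beta<1$.

**Step 1: the estimates are lower bounds.** Draw in advance, for each pair $(s,a)$, an infinite list of independent successors from $P(s,a,\cdot)$. Let the simulator answer the $i$-th use of $(s,a)$ with the $i$-th entry. This does not change the law of the interaction.

Hoeffding's inequality (Hoeffding, 1963) states that the average of $m$ independent $\{0,1\}$-valued variables exceeds its mean by more than $\beta$ with probability at most $e^{-2m\beta^2}$. This is at most $p/(2n^2|A|)$. Let $G$ be the event that, for all $(s,a,s')$, the frequency of $s'$ among the first $m$ entries for $(s,a)$ is at most $P(s,a,s')+\beta$. By a union bound, $\Pr[G]\ge1-p/2$. Since $c(s,a,s')/m$ never exceeds that frequency, on $G$ we have $Q\le P$ in every round.

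**Step 2: a round with $Q\le P$ that returns is correct.** Suppose that the round computes $(h,\pi)$ and that $\mathsf{Lost}_Q(\pi)\le\eta$. By Lemma 4.1(b) and the constraint in (1),

$$\mathsf{ECD}(\pi)\le\mathsf{ECD}_Q(\pi)+\eta h\le\ell .$$

Let $\sigma$ be any policy with $\mathsf{ECD}(\sigma)\le\ell$, and let $\sigma'$, with deadline $h'$, be given by Lemma 3.3. Lemma 4.1(b) gives $\mathsf{ECD}_Q(\sigma')\le\mathsf{ECD}(\sigma')$, so $(h',\sigma')$ is feasible for (1). By Lemma 4.1(a) and the optimality of $(h,\pi)$,

$$\mathsf{Fail}_P(\pi)\le\mathsf{Fail}_Q(\pi)+\eta\le\mathsf{Fail}_Q(\sigma')+\eta\le\mathsf{Fail}_P(\sigma')+\eta .$$

Hence $J(\pi)\ge J(\sigma')-\eta\ge J(\sigma)-\varepsilon$.

**Step 3: any other round with $Q\le P$ records an observation with probability at least $\eta/2$.** Let $U$ be the set of pairs with fewer than $m$ records at the start of the round. For $(s,a)\notin U$ we have $\sum_{s'}Q(s,a,s')\ge1-n\beta$. So in $Q$, the policy $\pi$ gets lost at a pair outside $U$ with probability at most

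$$hn\beta\le(\ell/\eta)\,n\beta=\eta/2.$$

As $\mathsf{Lost}_Q(\pi)>\eta$, it plays a pair from $U$ with probability at least $\eta/2$ in $Q$. By Lemma 4.1(c), the same holds in $P$. The outcome of the first such play is recorded.

**Step 4: a time-out is unlikely.** For $1\le k\le K$, let $X_k=0$ if round $k$ takes place, has $Q\le P$, does not return, and records nothing. Let $X_k=1$ in all other cases, and put $X=\sum_kX_k$. If $G$ holds and the learner times out, then each round with $X_k=1$ records an observation, so $X\le B$.

We bound $\Pr[X\le B]$ without conditioning on $G$. Given any interaction before round $k$, Step 3 shows that $X_k=1$ with probability at least $\eta/2$. The conditional expectation of $2^{-X_k}$ is thus at most $1-\eta/4$. Markov's inequality gives

$$\Pr[X\le B]\le2^B\,\mathbb E[2^{-X}]\le2^B(1-\eta/4)^K\le2^Be^{-2B}\le e^{-B}\le p/2,$$

where the last inequality uses $B\ge m\ge\ln(2/p)$. Therefore, with probability at least $1-p$, the event $G$ holds and some round returns. Its output is correct by Step 2.

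**Complexity.** There are at most $K=\mathcal O(n|A|m/\varepsilon)$ rounds, each with at most $1+\ell/\eta=\mathcal O(\ell/\varepsilon)$ simulator calls. Substituting $m=\mathcal O(n^2\ell^2\varepsilon^{-4}\log(2n^2|A|/p))$ gives the sample bound.

The programs of Lemma 4.2 have rational coefficients of polynomial length, and such programs are solvable in polynomial time (Khachiyan, 1979). Their solution also provides the quantity tested in line 3, since $\mathsf{Lost}_Q(\pi)=1-\mathsf{Fail}_Q(\pi)-\sum_{t\le h}\sum_{s\in T}z_t(s)$. □

**Corollary 4.4.** *There is a learner for reachability that is efficient PAC-MDP with ECD.*

*Proof.* Output arbitrary policies until the learner of Theorem 4.3 returns. From then on, keep resetting the simulator and output the returned policy. With probability at least $1-p$, the number of incorrect outputs is at most the sample bound of Theorem 4.3. □

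*Remark 4.5 (Significance).* Theorem 4.3 assumes nothing about $P$, and it compares the output with all randomized, history-dependent policies within the budget. If some policy that maximizes $J$ has ECD at most $\ell$, then a correct output is also $\varepsilon$-optimal for unconstrained reachability. For that purpose, giving up can be replaced by arbitrary play, which cannot decrease $J$.

## 5. Concluding Remarks

One number, the probability mass that the current policy loses in the estimated model, controls the whole argument. When it is small, it bounds the errors in both value and ECD. When it is large, running the policy is likely enough to yield new data. We have not optimized the exponents in the sample bound, and we make no claim that they are the best possible.

## Impact Statement

This paper simplifies the proof of a known theoretical result. We foresee no direct societal consequences.
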